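\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bF}{\mathbb F}
\newcommand{\bL}{\mathbb L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\mb}{\mathfrak b}
\newcommand{\bC}{\mathbf C}
\newcommand{\rd}{\mathrm d}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\e}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent$\mathbf{#1^0.}$\ }
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}\ }

\begin{document}

\title[Sharp adaptive estimation of the $\bL_2$-norm]{Sharp adaptive estimation of the $\bL_2$-norm of a probability density}
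\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cleanthous, Georgiadis and Lepski showed that the $\bL_2$-norm of a bounded density on $\bR^d$ can be estimated adaptively over Nikolskii classes at the rate $(\sqrt{\ln n}/n)^z$ when the minimax rate $n^{-z}$ is nonparametric. We find the exact constant in this bound. A single estimator attains their rates, with no upper limit on the smoothness, and attains the best constant on every nonparametric anisotropic class with integrability indices equal to $2$. These are the largest classes having a given rate. The constant is the value of an extremal problem for autocorrelation functions under a Poisson entropy constraint. In dimension one we solve this problem and obtain the exact constant for all integrability indices in $[1,2]$. The estimator corrects a kernel estimator by means of likelihood ratio tests applied to the differences of nearby observations.
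\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be independent random vectors in $\bR^d$ with the same unknown density $f$. The quantity to be estimated is $\|f\|_2$. A number $q\in[1,\infty)$ is fixed throughout, and an estimator $\widetilde N$ is judged on a set of densities $\bF$ by
\[
\cR_n[\widetilde N,\bF]=\sup_{f\in\bF}\Big(\bE_f\big|\widetilde N-\|f\|_2\big|^q\Big)^{1/q}.
\]
We consider the classes $\bF_\vartheta$ of densities that are bounded by $Q$ and lie in a Nikolskii ball with smoothness $\vec\beta$, integrability $\vec r$ and radii $\vec L$ (Definition \ref{def:class}). As in the earlier work, $\vec r\in[1,2]^d\cup[2,\infty]^d$. For $J\subseteq[d]=\{1,\dots,d\}$ put
\[
p_j=r_j\wedge\frac{r_j}{r_j-1},\qquad \Gamma_J=\sum_{j\in J}\frac1{p_j\beta_j},\qquad \Gamma=\Gamma_{[d]},\qquad z=\frac1{1+\Gamma}.
\]

\head{Minimax estimation.}
Goldenshluger and Lepski \cite{GL1,GL2} proved that the minimax quadratic risk on $\bF_\vartheta$ has order $n^{-(z\wedge1/2)}$. For $z<1/2$ the hardest densities have norms tending to zero. This separates the problem from the estimation of $\|f\|_2^2$, where the rates are different.

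\head{Minimax adaptive estimation.}
Cleanthous, Georgiadis and Lepski \cite{CGL1} showed that these rates cannot be attained for all $\vartheta$ at once. In \cite[Theorem 2]{CGL2} they constructed, for any given bound on $\max_j\beta_j$, an estimator $\widetilde N$ with
\begin{equation}\label{eq:CGL}
\limsup_{n\to\infty}\psi_n^{-1}\cR_n[\widetilde N,\bF_\vartheta]<\infty,\qquad
\psi_n=\begin{cases}(\sqrt{\ln n}/n)^z,&z<1/2,\\ \sqrt{\ln n/n},&z\ge1/2.\end{cases}
\end{equation}
For $z<1/2$ they proved this order to be optimal on the isotropic scale and on a part of the anisotropic one.

\head{Exact constants.}
Our aim is to replace ``$<\infty$'' in \eqref{eq:CGL} by the smallest possible limit when $z<1/2$. Call $\bF_\vartheta$ \emph{Hilbertian} if all $r_j$ equal $2$. Every class is contained in a Hilbertian class with the same $z$, so \eqref{eq:CGL} is equivalent to its Hilbertian case. We prove the following.
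\begin{itemize}
\item One estimator satisfies \eqref{eq:CGL} for all $\vec\beta\in(0,\infty)^d$, and on each Hilbertian class with $z<1/2$ its normalized risk converges to the constant $\bC(\vartheta)$ defined in \eqref{eq:C}. No estimator that adapts uniformly in the radii, even up to a factor $n^{o(1)}$, has a smaller constant on any of these classes (Theorems \ref{th:upper} and \ref{th:lower}).
\item On the isotropic scale we find the best constant among all estimators whose risk is $n^{-1/2+o(1)}$ on at least one class (Theorem \ref{th:iso}).
\item For $d=1$ we compute the best constant for every $r\in[1,2]$ (Theorem \ref{th:one}).
\end{itemize}
For the remaining classes we obtain the rate \eqref{eq:CGL}, but we do not identify the best constant.

Exact adaptive constants are known in Gaussian white noise, for linear functionals \cite{LS,KT} and, closest to our problem, for quadratic functionals \cite{Kl}. The logarithmic loss for the latter was discovered in \cite{EL}. We know of no earlier result of this kind for the norm of a density, and the constants found here are not of Gaussian type.

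\head{Sharp adaptation via differences of observations.}
The number $\|f\|_2^2$ is the value at zero of the density of $X_1-X_2$, a fact exploited in \cite{GN}. For the hardest densities, only about $\ln n$ of the differences $X_i-X_j$ fall in the relevant neighbourhood of zero. They behave like a Poisson process, as short interpoint distances do \cite{SB}. Adaptation depends on events of probability $n^{-a}$, so the Poisson entropy determines the constant. Similar exponents occur for coincidences in discrete uniformity testing \cite{HM}.

Our pilot estimator is a penalized maximum in the spirit of \cite{LM,CL}. It is corrected with the help of a version of Hoeffding's likelihood ratio test \cite{Ho}. The lower bounds use the constrained risk argument of \cite{Le,BL}. Their main ingredient is the construction of random densities with a prescribed pair of autocorrelation functions.

\section{Selection rule and oracle inequality}

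Products and ratios of vectors are taken coordinatewise. The letter $C$ denotes constants that do not depend on $n$, on $f$ or on the bandwidth. For $\xi\in\bL_2(\bR^d)$ write
\[
R_\xi(u)=\int\xi(x)\xi(x+u)\rd x=\int\cos(u\cdot y)\,\mu_\xi(\rd y),
\]
where $\mu_\xi(\rd y)=(2\pi)^{-d}|\mathcal F\xi(y)|^2\rd y$ and $\mathcal F$ is the Fourier transform. Thus $R_f$ is the density of $X_1-X_2$, and $R_f\le R_f(0)=\|f\|_2^2$. For $x,y\ge0$ let
\[
\kl(x,y)=x\ln(x/y)-x+y,
\]
with $\kl(0,y)=y$ and $\kl(x,0)=\infty$ for $x>0$. This function is convex, homogeneous of degree one and lower semicontinuous, and $\kl(x,y)\ge(\sqrt x-\sqrt y)^2$.

\subsection{Family of estimators}

Put $V_h=\prod_jh_j$ and $\sigma_h=(n^2V_h)^{-1/2}$. Let
\[
\cH=\big\{h\in\{1,\tfrac12,\tfrac14,\dots\}^d:\ V_h\ge n^{-2}\big\},\qquad \cJ=\{J\subseteq[d]:\ J\neq\emptyset\}.
\]

\head{Kernel estimators.}
Fix an even Schwartz function $\mathcal K$ on $\bR$ with $1_{[-1,1]}\le\mathcal F\mathcal K\le1$, and set $K(u)=\prod_j\mathcal K(u_j)$. Define
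\[
U_h=\frac1{\binom n2V_h}\sum_{j<i}K\Big(\frac{X_i-X_j}h\Big),\qquad
N_h^2(f)=\bE_fU_h=\int\mathcal FK(hy)\,\mu_f(\rd y).
\]
With $\mb_h^2(f)=\mu_f\{y:\max_jh_j|y_j|>1\}$ we have $0\le\|f\|_2^2-N^2_h(f)\le\mb_h^2(f)$. Hence
\begin{equation}\label{eq:bias}
0\le\|f\|_2-N_h(f)\le\mb_h(f)\wedge\frac{\mb_h^2(f)}{\|f\|_2}.
\end{equation}
Adapting a device of \cite{CGL2}, let $\Upsilon_h=\ln n/|\ln(nV_h)|$ if $nV_h\ln n\le1$, and $\Upsilon_h=\ln n$ otherwise. The pilot estimator is
\[
\bar N=\max_{h\in\cH}\Big(\sqrt{(U_h)_+}-c_0\delta_h\Big)_+,\qquad \delta_h=\sigma_h\sqrt{\Upsilon_h\ln n},
\]
where $c_0=c_0(d,q,\mathcal K)$ comes from Proposition \ref{pr:U}.

\head{Counting estimators.}
Consider the pairs $(h,M)$ with $h\in\cH$, $nV_h\le(\ln n)^{-20}$ and $M$ an integer in $[1,\ln\ln n]$. For such a pair introduce the bins and the window
\[
\Pi_l=h\big(l+[-\tfrac12,\tfrac12)^d\big),\quad l\in\{-M,\dots,M\}^d,\qquad \Pi=\bigcup\nolimits_l\Pi_l.
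\]
For each $i$ find the smallest $j<i$ with $X_i-X_j\in\Pi$. If there is one, record this difference. Let $Z_l$ be the number of recorded differences in $\Pi_l$, and put
\[
\widehat B_{h,M}=\Big(\tbinom n2V_h\Big)^{-1/2}\Big(\sqrt{Z_0}-(\ln n)^{1/4}-1\Big).
\]

\subsection{Selection rule}

For $J\in\cJ$ let $Z^J_l$ be the average of the $Z_{l'}$ over all $l'$ that agree with $l$ outside $J$. Set
\[
D_J=\sum_l\kl(Z_l+1,Z_l^J+1),\qquad
t_J(h)=\frac q2\min\Big\{\ln\frac1{nV_h},\ \sum_{j\in J}\ln\frac1{h_j}\Big\}+\sqrt{\ln n}.
\]
Note that $D_J$ is the minimum of $\sum_l\kl(Z_l+1,\lambda'_l+1)$ over nonnegative arrays $\lambda'_l$ that do not depend on $l_J=(l_j)_{j\in J}$. It tests whether $R_f$ is flat on $\Pi$ in the directions of $J$. We say that $(h,M)$ is \emph{selected} if
\[
\sum\nolimits_lZ_l\le\ln^2n\qquad\text{and}\qquad D_J\ge t_J(h)\quad\text{for all }J\in\cJ.
\]
Our estimator is
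\[
\widehat N=\max\Big(\{\bar N\}\cup\big\{\widehat B_{h,M}:\ (h,M)\text{ is selected}\big\}\Big).
\]
Its isotropic version $\widehat N^{\rm iso}$ is obtained by keeping in $\cH$ only the vectors with equal coordinates and taking $\cJ=\{[d]\}$.

\subsection{Oracle inequality}

Put $s_n(f)=n^{-1/2}\vee\min_{h\in\cH}\big(\mb_h(f)\vee\sigma_h\big)$.

\begin{theorem}\label{th:oracle}
For every $Q>0$ there is $C$ such that, for all large $n$ and all densities $f\le Q$,
\begin{align*}
\big(\bE_f(\widehat N-\|f\|_2)_+^q\big)^{1/q}&\le e^{-\sqrt{\ln n}/(2q)}s_n(f)+C\sqrt{\ln n/n},\\
\big(\bE_f(\|f\|_2-\widehat N)_+^q\big)^{1/q}&\le\min_{h\in\cH}\big\{\|f\|_2-N_h(f)+2c_0\delta_h\big\}+C\sqrt{\ln n/n}.
\end{align*}
The same holds for $\widehat N^{\rm iso}$ with its own set $\cH$.
\end{theorem}

The first bound shows that overestimation will not contribute to the constant.

\section{Sharp adaptive estimation over Nikolskii classes}

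Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Write $\Delta_{u,j}f=f(\cdot+u\mathbf e_j)-f$, and let $\Delta^k_{u,j}$ be the $k$-th iterate of this operator.

\begin{definition}\label{def:class}
Let $\vartheta=(\vec\beta,\vec r,\vec k,\vec L,Q)$, where $\beta_j,L_j,Q>0$ and the $k_j>\beta_j$ are integers. The class $\bF_\vartheta$ consists of the densities $f\le Q$ such that
\[
\|f\|_{r_j}\le L_j,\qquad\|\Delta_{u,j}^{k_j}f\|_{r_j}\le L_j|u|^{\beta_j},\qquad u\in\bR,\ j\in[d].
\]
\end{definition}

The orders $k_j$ are included in $\vartheta$ because exact constants depend on them. For $g=\Delta^{k_j}_{u,j}f$, H\"older's inequality gives
\begin{equation}\label{eq:embed}
\|g\|_2^2\le\|g\|_\infty^{2-p_j}\|g\|_{r_j}^{p_j}\quad(r_j\le2),\qquad
\|g\|_2^2\le\|g\|_1^{2-p_j}\|g\|_{r_j}^{p_j}\quad(r_j\ge2).
\end{equation}
So $\bF_\vartheta$ lies in a Hilbertian class with smoothness indices $p_j\beta_j/2$, and hence with the same $z$; compare \cite[Proposition 1]{CGL2}.

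\head{The extremal problem.}
Let $\mathcal A$ be the set of locally uniform limits of functions $R_\xi$ with $0\le\xi\in\bL_2(\bR^d)$. It is enough to use continuous compactly supported $\xi$. By adding distant translates and by dilating, one sees that $\mathcal A$ is a convex cone containing the positive constants. By Bochner's theorem each $R\in\mathcal A$ has a finite spectral measure $\mu$. The mean of $R$ in the directions of $J$ is
\[
R_J(u)=\int_{\{y_J=0\}}\cos(u\cdot y)\,\mu(\rd y).
\]
For a Hilbertian $\vartheta$ let $\cC_\vartheta$ be the set of $R\in\mathcal A$ such that
\begin{equation}\label{eq:constraint}
\sum_{|i|\le k_j}(-1)^i\binom{2k_j}{k_j+i}R(iu\mathbf e_j)\le L_j^2|u|^{2\beta_j},\qquad u\in\bR,\ j\in[d].
\end{equation}
For $R=R_\xi$ the left side equals $\|\Delta_{u,j}^{k_j}\xi\|_2^2$. Put
\[
\cD_J(R)=\frac12\int_{\bR^d}\kl\big(R(u),R_J(u)\big)\rd u,\qquad a_J=q\min\{\tfrac12-z,\ z\Gamma_J\},
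\]
and define
\begin{equation}\label{eq:C}
\begin{split}
\bC_J(\vartheta)&=\sup\Big\{\sqrt{R(0)}-\sqrt{R_J(0)}:\ R\in\cC_\vartheta,\ \cD_J(R)\le a_J\Big\},\\
\bC(\vartheta)&=\max_{J\ne\emptyset}\bC_J(\vartheta).
\end{split}
\end{equation}
The map $R\mapsto t^2R(t^{-1/\beta_1}u_1,\dots,t^{-1/\beta_d}u_d)$ preserves $\cC_\vartheta$. It multiplies the objective by $t$ and $\cD_J$ by $t^{2/z}$. The supremum is therefore unchanged if we require $\cD_J(R)<a_J$. Rescaling the coordinates as well, we see that $\bC_J(\vartheta)$ is $(a_J\mathbf L)^{z/2}$ times a number depending only on $\vec\beta,\vec k,J$, where $\mathbf L=\prod_jL_j^{1/\beta_j}$. Taking $R=1+\e R_\xi$ with a smooth compactly supported $\xi$ shows that this number is positive.

\subsection{Main results. Anisotropic case}

A lower bound has to exclude estimators tuned to one class. On a Hilbertian class, $\mb_h(f)$ and $\sigma_h$ balance at the level $(\mathbf L/n^2)^{z/2}$. Put $\varphi_n(\vartheta)=(\mathbf L/n^2)^{z/2}\vee n^{-1/2}$.

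\begin{definition}
A sequence of estimators $\widetilde N$ is \emph{nearly parametric} on $\bF$ if $\cR_n[\widetilde N,\bF]\le n^{-1/2+o(1)}$. It is \emph{uniformly adaptive} if, for $\vec r=(2,\dots,2)$ and any fixed $\vec\beta,\vec k,Q$,
\[
\sup_{\vec L\in[1,\infty)^d}\varphi_n^{-1}(\vartheta)\,\cR_n[\widetilde N,\bF_\vartheta]\le n^{o(1)}.
\]
\end{definition}

Uniformity in the radii is what an oracle inequality provides. For instance, \cite[Corollary 1]{CGL2} yields it for smoothness below the order of the kernel used there.

\begin{theorem}\label{th:upper}
The estimator $\widehat N$ is uniformly adaptive and satisfies \eqref{eq:CGL} for every $\vartheta$. For every Hilbertian $\vartheta$ with $z<1/2$,
\[
\lim_{n\to\infty}\psi_n^{-1}\cR_n[\widehat N,\bF_\vartheta]=\bC(\vartheta)\in(0,\infty).
\]
\end{theorem}

\begin{theorem}\label{th:lower}
Let $\vartheta$ be Hilbertian with $z<1/2$. For a sequence of estimators $\widetilde N$ put $c(\widetilde N)=\liminf_n\psi_n^{-1}\cR_n[\widetilde N,\bF_\vartheta]$.
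\begin{enumerate}
\item[(i)] If $\widetilde N$ is uniformly adaptive, then $c(\widetilde N)\ge\bC(\vartheta)$.
\item[(ii)] Let $d\ge2$ and $\Gamma_S<1$ for all $S\subsetneq[d]$. If $\widetilde N$ is nearly parametric on each fixed Hilbertian class with exponent $1/2$, then $c(\widetilde N)\ge\bC(\vartheta)$.
\item[(iii)] If $\widetilde N$ is nearly parametric on one nonempty class $\bF_{\vartheta'}$, then $c(\widetilde N)\ge\bC_{[d]}(\vartheta)$.
\end{enumerate}
\end{theorem}

These bounds hold for each $\vartheta$ separately. Thus a uniformly adaptive estimator cannot improve on $\widehat N$ on one class by accepting larger constants, or extra logarithms, on the others.

\head{Open problem 1.}
Is the maximum in \eqref{eq:C} always attained at $J=[d]$? If so, (iii) would make the uniformity in (i) unnecessary.

\subsection{Main results. Isotropic case}

A class is isotropic if $\beta_j,r_j,k_j,L_j$ do not depend on $j$. Note that $a_{[d]}=q(1/2-z)$.

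\begin{theorem}\label{th:iso}
The estimator $\widehat N^{\rm iso}$ satisfies \eqref{eq:CGL} on every isotropic class. For every isotropic Hilbertian $\vartheta$ with $z<1/2$,
\[
\lim_{n\to\infty}\psi_n^{-1}\cR_n[\widehat N^{\rm iso},\bF_\vartheta]=\bC_{[d]}(\vartheta).
\]
\end{theorem}

By Theorem \ref{th:lower}(iii), no estimator that is nearly parametric on even one class has a smaller constant.

\begin{remark}\label{rem}
Let $N_0$ be any estimator, and project it onto the interval with centre $\widehat N^{\rm iso}$ and radius $n^{-1/2}\ln n$. The resulting estimator has the same constants for $z<1/2$. On isotropic classes with $z\ge1/2$, its risk exceeds that of $N_0$ by at most $o(n^{-1/2})$. With $q=2$ and $N_0$ from \cite[Theorem 4]{CGL2}, we thus also keep the rate $n^{-1/2}$ of \cite[Theorem 5]{CGL2}.
\end{remark}

For $d=1$ the two estimators coincide and the extremal problem can be solved.

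\begin{theorem}\label{th:one}
Let $d=1$, $k=1$, $r\in[1,2]$ and $\gamma=\beta r<1$, so that $z=\gamma/(1+\gamma)$. If $r=1$, let $L\ge1$, since otherwise the class is empty. Put
\[
I(y)=\int_0^1\kl\big(1+y(1-u^\gamma),1\big)\rd u.
\]
Then
\[
\lim_{n\to\infty}\frac{\cR_n[\widehat N,\bF_\vartheta]}{\psi_n}
=\Big[q\Big(\frac12-z\Big)\Big]^{\frac z2}\Big[\frac{Q^{2-r}L^r}2\Big]^{\frac{1-z}2}\,
\sup_{y>0}\frac{\sqrt{1+y}-1}{y^{(1-z)/2}I(y)^{z/2}}.
\]
The right side is a lower bound for $\liminf_n\psi_n^{-1}\cR_n[\widetilde N,\bF_\vartheta]$ whenever $\widetilde N$ is nearly parametric on the class with parameters $(\frac12,2,1,2Q,Q)$.
\end{theorem}

The last class has exponent $1/2$. Hence the lower bound applies to every estimator that satisfies \eqref{eq:CGL} on the univariate scale.

\head{Open problem 2.}
Find the best constant for the other non-Hilbertian classes.

\section{Exponential bounds for pairs of observations}\label{sec:prob}

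The three results of this section are proved in Section \ref{sec:proofs}. The first is close to the upper functions of \cite[Section 4]{CGL2}, but it needs neither data splitting nor a compactly supported kernel.

\begin{proposition}\label{pr:U}
There is $c_0=c_0(d,q,\mathcal K)$ such that for every $Q$, all large $n$, all densities $f\le Q$ and all $h\in\cH$,
\[
\bP_f\Big\{\big|\sqrt{(U_h)_+}-N_h(f)\big|>c_0\big(\delta_h+\sqrt{Q\ln n/n}\big)\Big\}\le n^{-3q}.
\]
\end{proposition}

The second gives the counts the exact Poisson exponent. For a pair $(h,M)$ put
\[
\lambda_l=\binom n2\int_{\Pi_l}R_f,\qquad\lambda=\sum\nolimits_l\lambda_l,\qquad\cS=\Big\{\sum\nolimits_lZ_l\le\ln^2n\Big\}.
\]

\begin{proposition}\label{pr:Z}
For every $Q$ and all large $n$, the following holds for all densities $f\le Q$ and all pairs $(h,M)$.
\begin{enumerate}
\item[(i)] If $\lambda>4\ln^2n$, then $\bP_f(\cS)\le e^{-\frac14\ln^2n}$.
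\item[(ii)] Let $\lambda\le4\ln^2n$, and let the numbers $\lambda'_l\ge0$ satisfy $|\lambda_l'-\lambda_l|\le(\ln n)^{-2}$. Then for $0\le t\le\frac14\ln^2n$,
\[
\bP_f\Big(\cS\cap\Big\{\sum\nolimits_l\kl(Z_l+1,\lambda'_l+1)\ge t\Big\}\Big)\le\exp\big\{-t+C(\ln\ln n)^{d+1}\big\}.
\]
\end{enumerate}
\end{proposition}

The third serves for the lower bounds. For a random integrable function $G\ge0$, let $P_G$ be the law of the point process which, given $G$, is Poisson with intensity $G$. For $\alpha\in(1,2]$ put
\[
\phi(t)=t^\alpha-1-\alpha(t-1),\qquad\Phi(x,y)=y\phi(x/y),\qquad\mathcal I_\alpha(F,G)=\int\Big(\frac{\rd P_F}{\rd P_G}\Big)^\alpha\rd P_G,
\]
with $\Phi(0,0)=0$. The function $\Phi$ is convex and homogeneous. As $\alpha\downarrow1$, $\Phi/(\alpha-1)\to\kl$ uniformly on compact subsets of $[0,\infty)\times(0,\infty)$.

\begin{proposition}\label{pr:Cox}
Let $\bR^d$ be partitioned into countably many cells. Suppose that $\int G\le\bar\nu$ and that the integral of $G$ over each cell is at most $\nu$, where $\nu\le\bar\nu\le1$. Let $F=G(1+\zeta)$ with $-1\le\zeta\le B$. Suppose that, given a $\sigma$-field $\mathcal G$ for which $G$ is measurable, the field $\zeta$ is centred and its restrictions to the cells are independent. Then
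\[
\mathcal I_\alpha(F,G)\le1+\frac12\iint\Phi\big(\bE F(x)F(x'),\bE G(x)G(x')\big)\rd x\,\rd x'+C\bar\nu^2\nu,
\]
where $C$ depends only on $B$.
\end{proposition}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{th:oracle}}\

\step1 There are at most $C\ln^dn$ bandwidths. By Proposition \ref{pr:U}, on an event $\Omega_n$ of probability at least $1-n^{-5q/2}$,
\begin{equation}\label{eq:pilot}
\max_{h\in\cH}\{N_h(f)-2c_0\delta_h\}-C\sqrt{\ln n/n}\le\bar N\le\|f\|_2+C\sqrt{\ln n/n}.
\end{equation}
Since $0\le\bar N\le Cn$, the complement of $\Omega_n$ contributes $O(n^{-3/2})$ to the risk of $\bar N$. As $\widehat N\ge\bar N$, the second inequality of the theorem follows.

Write $s=s_n(f)$. The number of pairs $(h,M)$ is at most a power of $\ln n$. For the first inequality it is therefore enough to show, for each pair, that
\begin{equation}\label{eq:over}
\bE_f\big[(\widehat B_{h,M}-\|f\|_2)_+^q\,1\{(h,M)\text{ is selected}\}\big]\le s^qe^{-\frac34\sqrt{\ln n}}.
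\end{equation}
On $\cS$ we have $\widehat B_{h,M}\le2\sigma_h\ln n$, and $\sigma_h\le1$. So Proposition \ref{pr:Z}(i) gives \eqref{eq:over} when $\lambda>4\ln^2n$. Assume from now on that $\lambda\le4\ln^2n$, and put $A=\ln^5n$.

\step2 Suppose that $\sigma_h\le A^{d/2}s$. Since $\lambda_0\le\binom n2V_h\|f\|_2^2$, the inequality $\widehat B_{h,M}>\|f\|_2$ implies $\sqrt{Z_0+1}-\sqrt{\lambda_0+1}\ge(\ln n)^{1/4}$. Then $\kl(Z_0+1,\lambda_0+1)\ge\sqrt{\ln n}$. Proposition \ref{pr:Z}(ii) with $\lambda'_l=\lambda_l$ gives \eqref{eq:over}.

\step3 Suppose that $\sigma_h>A^{d/2}s$. Choose $w\in\cH$ with $\mb_w(f)\vee\sigma_w\le s$, and let $J=\{j:h_j\le w_j/A\}$. This set is nonempty, for otherwise $\sigma_h\le A^{d/2}\sigma_w$. In the isotropic version it equals $[d]$. So $J\in\cJ$ in both versions.

We show that $\lambda_l$ hardly depends on $l_J$. Let $g(v)=\binom n2\int_{v+\Pi_0}R_f$, so that $\lambda_l=g(hl)$. By Lemma \ref{lem:box} below, $g\le6^d\lambda_0\le C\ln^2n$. For $j\in J$, convolve in the $j$-th variable with $w_j^{-1}\mathcal K(\cdot/w_j)$. This changes $R_f$ by at most $\mb_w^2(f)$, and so it changes $g$ by at most $(s/\sigma_h)^2\le A^{-d}$. The convolved function has $j$-th partial derivative bounded by $C\ln^2n/w_j$. Hence a shift of at most $Mh_j$ in the $j$-th variable changes $g$ by at most $2A^{-d}+CM(\ln n)^{-3}$.

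Let $\lambda'_l$ be the value of $\lambda_l$ with $l_J$ replaced by $0$. We have shown that $|\lambda_l'-\lambda_l|\le(\ln n)^{-2}$ for large $n$. By the minimum property of $D_J$ and Proposition \ref{pr:Z}(ii), the pair is selected with probability at most $\exp\{-t_J(h)+C(\ln\ln n)^{d+1}\}$. Finally,
\[
\sigma_h(nV_h)^{1/2}=n^{-1/2}\le s,\qquad
\sigma_h\prod_{j\in J}h_j^{1/2}=\frac1n\prod_{j\notin J}h_j^{-1/2}\le A^{d/2}\sigma_w,
\]
where we used $w_j\le1$. Thus $\sigma_h^qe^{-t_J(h)}\le A^{dq/2}s^qe^{-\sqrt{\ln n}}$, and \eqref{eq:over} follows. \qed

\subsection{Proof of Theorems \ref{th:upper} and \ref{th:iso}}\label{sec:upper}

We treat both estimators together. For an isotropic class and $\cJ=\{[d]\}$, all bandwidths chosen below have equal coordinates. By \eqref{eq:embed} we may assume that $\vartheta$ is Hilbertian. The conditions $\|f\|_2\le L_j$ will not be used.

\step1 \emph{Rates.} The average of $|e^{iuy}-1|^{2k_j}$ over $u\in[0,h_j]$ is bounded away from zero when $h_j|y|\ge1$. By Plancherel's identity,
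\begin{equation}\label{eq:tail}
\mb_h^2(f)\le C\sum\nolimits_jL_j^2h_j^{2\beta_j},\qquad f\in\bF_\vartheta,\quad h\in(0,\infty)^d,
\end{equation}
with $C$ independent of $\vec L$.

For the rates we may assume that all $L_j\ge1$. Given $\rho\le1$, round the numbers $(\rho/L_j)^{1/\beta_j}$ up to dyadic values $h_j$. Then $\mb_h(f)\le C\rho$ and $V_h\ge\rho^{2\Gamma}/\mathbf L$. The choice $\rho=(\mathbf L/n^2)^{z/2}$ gives $\sigma_h\le\rho$ and $h\in\cH$. If this $\rho$ exceeds $1$, take $h=(1,\dots,1)$ instead. Thus $s_n(f)\le C\varphi_n(\vartheta)$. Since $\delta_h\le\sigma_h\ln n$, Theorem \ref{th:oracle} bounds the risk by $C\varphi_n(\vartheta)\ln n$. So $\widehat N$ is uniformly adaptive.

If $z\ge1/2$, then $\Gamma\le1$. The choice $\rho=\sqrt{\ln n/n}$ now gives $\delta_h\le C\rho$, and \eqref{eq:CGL} follows.

This also proves Remark \ref{rem}. The error of the projection is at most
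\[
\big|N_0-\|f\|_2\big|+\big(|\widehat N^{\rm iso}-\|f\|_2|-n^{-1/2}\ln n\big)_+.
\]
For $z\ge1/2$ the last term has $q$-th moment $o(n^{-q/2})$, by \eqref{eq:pilot}, \eqref{eq:over} and $s_n(f)\le Cn^{-1/2}$. For $z<1/2$ the projection differs from $\widehat N^{\rm iso}$ by $o(\psi_n)$.

From now on $z<1/2$. Put
\begin{equation}\label{eq:hstar}
h_j^*=\psi_n^{1/\beta_j},\qquad V_*=V_{h^*}=\psi_n^{2\Gamma},\qquad\text{so that}\quad n^2\psi_n^2V_*=\ln n.
\end{equation}
Let $\bar h_j$ be the dyadic number in $(h_j^*/2,h_j^*]$. Suppose that the ratios $h_j/\bar h_j$ are fixed powers of two. Then $h\in\cH$ for large $n$, $nV_h=n^{2z-1+o(1)}$ and $\Upsilon_h\to(1-2z)^{-1}$. Hence
\begin{equation}\label{eq:delta}
\limsup_n\frac{\delta_h}{\psi_n}\le C\Big(\frac{V_{\bar h}}{V_h}\Big)^{1/2},\qquad\lim_n\frac{t_J(h)}{\ln n}=a_J.
\end{equation}
Taking $h=\bar h$ in Theorem \ref{th:oracle} gives \eqref{eq:CGL}.

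\step2 \emph{Reduction.} Put $\bC^*=\max_{J\in\cJ}\bC_J(\vartheta)$. By Theorem \ref{th:oracle}, overestimation contributes $o(\psi_n)$ to the risk. The difference $\|f\|_2-\widehat N$ is at most $C\psi_n$ on $\Omega_n$ and at most $\sqrt Q$ always. To bound the upper limit of the normalized risk by $\bC^*$, it is thus enough to prove the following. For any $\e>0$, any sequence of sample sizes tending to infinity and any $f_n\in\bF_\vartheta$, there is a subsequence along which
\begin{equation}\label{eq:goal}
\bP_{f_n}\big\{\|f_n\|_2-\widehat N>(\bC^*+\e)\psi_n\big\}\to0.
\end{equation}

If $\|f_n\|_2/\psi_n\to\infty$ along a subsequence, take $h=2^m\bar h$. By \eqref{eq:bias} and \eqref{eq:tail}, $\|f_n\|_2-N_h(f_n)=o(\psi_n)$. For a large fixed $m$, \eqref{eq:pilot} and \eqref{eq:delta} give \eqref{eq:goal}.

Otherwise, consider the functions $\psi_n^{-2}R_{f_n}(h^*\cdot)\in\cC_\vartheta$. Their spectral measures have bounded mass, and they are tight by \eqref{eq:tail}. Along a subsequence these measures converge weakly to some $\mu$, the functions converge locally uniformly to some $R\in\cC_\vartheta$, and $\bar h/h^*\to\theta\in[\frac12,1]^d$. In particular $\|f_n\|_2/\psi_n\to\sqrt{R(0)}$.

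\step3 \emph{The case where $\cD_J(R)\le a_J$ for some $J\in\cJ$.} Take $h_j=2^{dm}\bar h_j$ for $j\in J$ and $h_j=2^{-m}\bar h_j$ for $j\notin J$. Then $V_h\ge2^mV_{\bar h}$, and
\[
\lim_n\frac{N_h^2(f_n)}{\psi_n^2}=\int\prod_{j\in J}\mathcal F\mathcal K(2^{dm}\theta_jy_j)\prod_{j\notin J}\mathcal F\mathcal K(2^{-m}\theta_jy_j)\,\mu(\rd y).
\]
As $m\to\infty$ the right side tends to $R_J(0)$. By \eqref{eq:pilot} and \eqref{eq:delta}, $\bar N\ge(\sqrt{R_J(0)}-\e/2)\psi_n$ on $\Omega_n$ for large $n$. Since $\sqrt{R(0)}-\sqrt{R_J(0)}\le\bC_J(\vartheta)$, we obtain \eqref{eq:goal}.

\step4 \emph{The case where $\cD_J(R)>a_J$ for all $J\in\cJ$.} Take $h=2^{-m}\bar h$ and $M=4^m$, with $m$ fixed. Let $\Pi'_l=2^{-m}\theta(l+[-\frac12,\frac12)^d)$. By \eqref{eq:hstar}, $\lambda_l/\ln n\to\frac12\int_{\Pi'_l}R$. As $\bE Z_l\le\lambda_l$, we have $\bP_{f_n}(\cS)\to1$. Proposition \ref{pr:Z}(ii) with $t=\sqrt{\ln n}$ then shows that $Z_l/\ln n\to\frac12\int_{\Pi'_l}R$ in probability.

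Define two step functions. On $\Pi'_l$, let $R^{(m)}$ be the average of $R$ over $\Pi_l'$, and let $R_J^{(m)}$ be its average over the union of the bins whose indices agree with $l$ outside $J$. The statistic
\[
D_J=\sum\nolimits_l\big[(Z_l+1)\ln(Z_l+1)-(Z^J_l+1)\ln(Z^J_l+1)\big]
\]
is a continuous function of the numbers $Z_l+1$ on the closed orthant, homogeneous of degree one. Therefore, in probability,
\[
\frac{D_J}{\ln n}\to\frac12\int_{\bigcup\Pi'_l}\kl\big(R^{(m)},R_J^{(m)}\big),\qquad\frac{\widehat B_{h,M}}{\psi_n}\to\sqrt{R^{(m)}(0)}.
\]
As $m\to\infty$ the bins shrink and the window exhausts $\bR^d$. Dominated convergence in the spectral representation gives $R^{(m)}\to R$ and $R_J^{(m)}\to R_J$ pointwise. By Fatou's lemma we can fix $m$ so that the first limit exceeds $a_J$ for all $J\in\cJ$ and the second exceeds $\sqrt{R(0)}-\e/2$. By \eqref{eq:delta}, $(h,M)$ is then selected with probability tending to one, and \eqref{eq:goal} follows.

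The matching lower limits are given by Theorem \ref{th:lower}(i) and (iii). Together with \eqref{eq:CGL} they show that $\bC(\vartheta)<\infty$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

We begin with a reduction to two random intensities.

\begin{lemma}\label{lem:red}
Let $F=F_n$ and $G=G_n$ be random nonnegative functions. Let $0<a<a'$, $\kappa>1$, $\alpha\in(1,2]$ and $c_F,c_G\ge0$ be fixed. Assume the following.
\begin{enumerate}
\item[(a)] In probability, $\int F\to1$ and $\|F\|_2^2/\psi_n^2\to c_F$. Moreover, $\bP\{F/\!\int F\in\bF_\vartheta\}\to1$.
\item[(b)] For each $\e>0$ and large $n$, with probability at least $1-n^{-a'}$ the density $g=G/\!\int G$ satisfies $\|g\|_2\le(\sqrt{c_G}+\e)\psi_n$ and $\cR_n[\widetilde N,\{g\}]\le\psi_nn^{-a'/q}$.
\item[(c)] $\mathcal I_\alpha(\kappa nF,\kappa nG)\le n^{(\alpha-1)a}$ for large $n$.
\end{enumerate}
Then $\liminf_n\psi_n^{-1}\cR_n[\widetilde N,\bF_\vartheta]\ge\sqrt{c_F}-\sqrt{c_G}$.
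\end{lemma}

\begin{proof}
When the point process has at least $n$ points, apply $\widetilde N$ to $n$ of them, drawn at random without replacement. Given the intensity and the number of points, these form an independent sample from the normalized intensity. Let $E$ be the event that there are at least $n$ points and $\widetilde N>(\sqrt{c_G}+2\e)\psi_n$. By (b) and Markov's inequality, $P_{\kappa nG}(E)\le(1+\e^{-q})n^{-a'}$. By (c) and H\"older's inequality,
\[
P_{\kappa nF}(E)^\alpha\le\big(n^aP_{\kappa nG}(E)\big)^{\alpha-1}\to0.
\]
Under $P_{\kappa nF}$ there are at least $n$ points with probability tending to one, because $\kappa>1$. By (a) we can therefore find $f_n\in\bF_\vartheta$ with $\|f_n\|_2\ge(\sqrt{c_F}-\e)\psi_n$ and $\bP_{f_n}\{\widetilde N\le(\sqrt{c_G}+2\e)\psi_n\}\to1$. It remains to let $\e\to0$.
\end{proof}

Say that a function satisfies \eqref{eq:constraint} \emph{strictly} if it does so with every $L_j^2$ multiplied by a factor less than one. We shall use the following fact three times.

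\smallskip
\noindent$(\star)$ \emph{Let $R$ satisfy \eqref{eq:constraint} strictly. Consider functions that are bounded on $\bR^d$, together with their derivatives of order at most $2\max_jk_j$, by a given constant. Those among them that are close enough to $R$ on a large enough compact set satisfy \eqref{eq:constraint} strictly, with a common factor.}
\smallskip

Indeed, for such functions the left side of \eqref{eq:constraint} is at most $C(1\wedge|u|^{2k_j})$. Since $0<\beta_j<k_j$, this settles small and large $|u|$. Uniform closeness settles the remaining compact range.

Fix $J\ne\emptyset$, put $S=[d]\setminus J$, and take $R^\circ\in\cC_\vartheta$ with $\cD_J(R^\circ)<a_J$. In case (iii), $J=[d]$. We must show that $c(\widetilde N)\ge\sqrt{R^\circ(0)}-\sqrt{R_J^\circ(0)}$. Vectors of $\bR^J$ are regarded as vectors of $\bR^d$ with zero coordinates in $S$.

\step1 \emph{Regularization.} Replace $R^\circ$ by $(1-\e)R^\circ+\e$. Let $\omega$ be a product of smooth probability densities supported near zero, and put $R=R^\circ*R_\omega$. Then $R_J=R^\circ_J*R_\omega\ge\e$, and $R$ satisfies \eqref{eq:constraint} strictly. By convexity of $\kl$, $\cD_J(R)<a_J$. These operations change the values $R^\circ(0)$ and $R_J^\circ(0)$ as little as we wish.

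\step2 \emph{Cutting off long-range correlation.} Let $w$ be a smooth function with values in $[0,1]$ and compact support in $(0,1)$. For $\ell>0$ and $I\subseteq[d]$ put
\[
w_I(x)=\prod_{j\in I}w(x_j/\ell),\qquad W_I(u)=\prod_{j\in I}R_w(u_j/\ell).
\]
Choose $w$ with $\int w^2$ close to one, and then choose $\ell$ large. The function
\[
W_S\big[R_J+W_J(R-R_J)\big]
\]
is then locally uniformly close to $R$. The bounds on its derivatives required in $(\star)$ can be taken independent of $w$ and $\ell$. So it satisfies \eqref{eq:constraint} strictly. We fix $w$ and $\ell$.

\step3 \emph{Realization by a periodic field.} Let $\xi\ge0$ be continuous with compact support, and let $P$ be large. For $v\in\bR^d$, take the function that equals $\xi(v+x)$ when $x_J\in[0,P)^J$ and is $P$-periodic in each $x_j$, $j\in J$. Let $\xi_v$ be its convolution with $\omega$. With $U$ uniform on $[0,P)^J$, put $\eta_v(x)=\bE\xi_v(x+U)$. This function does not depend on $x_J$. Since $\omega$ is a bounded product kernel,
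\begin{equation}\label{eq:ratio}
0\le\xi_v\le C\eta_v,
\end{equation}
with $C$ depending only on $P$ and $\omega$. Likewise, the derivatives of $\xi_v$ in the directions of $J$ are bounded by constant multiples of $\eta_v$.

The integrals
\[
\rho(u)=\int\bE\,\xi_v(x+U)\xi_v(x+u+U)\,\rd v,\qquad\rho'(u)=\int\eta_v(x)\eta_v(x+u)\,\rd v
\]
do not depend on $x$. Indeed, put $\mathrm{tri}(t)=\prod_{j\in J}(1-|t_j|)_+$. Integrating first in $v$, we find that $\rho$ and $\rho'$ are the convolutions with $R_\omega$ of
\[
\sum_{i\in\bZ^J}\mathrm{tri}(u_J/P+i)R_\xi(u+Pi)\qquad\text{and}\qquad\int_{\bR^J}\mathrm{tri}(t)R_\xi(Pt,u_S)\,\rd t.
\]
These two functions are bounded by $R_\xi(0)$. If we let $R_\xi\to R^\circ$ and then $P\to\infty$, they tend to $R^\circ$ and $R_J^\circ$. Hence $\rho\to R$ and $\rho'\to R_J$ locally uniformly, with bounded derivatives.

The function $W_{[d]}$ is at most one and has compact support, and $R_J\ge\e$. Using $(\star)$, we can therefore fix $P$ and $\xi$ so that $\rho'\ge\e/2$ on this support, $\frac12\int W_{[d]}\kl(\rho,\rho')<a_J$, and
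\[
A_1=W_S\big[\rho'+W_J(\rho-\rho')\big]
\]
satisfies \eqref{eq:constraint} strictly. Put $A_0=W_S\rho'$. Our choices can make $A_1(0)$ and $A_0(0)$ arbitrarily close to the original $R^\circ(0)$ and $R^\circ_J(0)$. Finally, fix $\alpha,\kappa>1$ close to one and $a,a'$ so that
\begin{equation}\label{eq:budget}
\frac{\kappa^2}{2(\alpha-1)}\int W_{[d]}\Phi(\rho,\rho')<a<a'<a_J.
\end{equation}
Nothing chosen so far depends on $n$.

Only points $x$ with $x_S\in[0,\ell]^S$ will be used. For these, $\xi_v(x)=0$ unless $v$ lies in a fixed bounded box. After multiplying $\xi$ by the square root of the volume of this box, we may regard the integrals in $v$ above as expectations, with $v$ uniform on the box.

\step4 \emph{The two intensities in cases (i) and (ii).} Let $\chi\ge0$ be a smooth compactly supported function on $\bR$ with $\int\chi^2=1$. For $j\in J$ put $T_j=(h_j^*)^{-\tau}$, where
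\[
\tau=\frac{a_J}{qz\Gamma_J}\in(0,1]\ \text{ in case (i)},\qquad\tau=\frac{\Gamma-1}{\Gamma_J}\in(0,1)\ \text{ in case (ii)}.
\]
Set $\chi_n(x)=w_S(x)\prod_{j\in J}\chi(x_j/T_j)$ and $\cT=\ell^{|S|}\prod_{j\in J}T_j$. With independent copies $U_i$ of $U$, independent of $v$, define
\[
G^0=\chi_n\eta_v,\qquad F^0(x)=\chi_n(x)\Big[\eta_v(x)+\sum_{i\in\bZ^J}w_J(x-\ell i)\big(\xi_v(x+U_i)-\eta_v(x)\big)\Big].
\]
Both functions are nonnegative, have bounded derivatives of each order, and are supported in a box of volume $O(\cT)$. With $\pi(x,x')=\sum_iw_J(x-\ell i)w_J(x'-\ell i)\in[0,1]$,
\begin{equation}\label{eq:moments}
\begin{split}
\bE G^0(x)G^0(x')&=\chi_n(x)\chi_n(x')\rho'(x'-x),\\
\bE F^0(x)F^0(x')&=\chi_n(x)\chi_n(x')\big[\rho'+\pi(x,x')(\rho-\rho')\big](x'-x).
\end{split}
\end{equation}
The function $x\mapsto\pi(x,x+u)$ is periodic with mean $W_J(u)$, and $T_j\to\infty$. Hence, boundedly in $u$,
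\begin{equation}\label{eq:average}
\cT^{-1}R_{\chi_n}(u)\to W_S(u),\qquad\cT^{-1}\int\chi_n(x)\chi_n(x+u)\pi(x,x+u)\,\rd x\to W_{[d]}(u).
\end{equation}
The last integral vanishes outside $[-\ell,\ell]^d$. Also $\bE\int F^0=\bE\int G^0=m\cT$ for a constant $m>0$.

Put $H=m\psi_n^2$ and $N=\lceil(m^2\psi_n^2V_*\cT)^{-1}\rceil$. Take independent copies $(F^0_t,G^0_t)$ and nonrandom points $x_t$ so far apart that the supports below are at distance at least one from each other. Define
\[
F(x)=H\sum_{t=1}^NF_t^0\Big(\frac{x-x_t}{h^*}\Big),\qquad G(x)=H\sum_{t=1}^NG_t^0\Big(\frac{x-x_t}{h^*}\Big).
\]
In case (i), $N=n^{2-2a_J/q+o(1)}$ and $2a_J/q<1$. In case (ii), $N\asymp\psi_n^{-4}$, and $z>1/3$ because $\Gamma<2$. So $N/n\to\infty$ in both cases, and
\[
NHV_*m\cT\to1,\qquad NH^2V_*\cT/\psi_n^2\to1.
\]

\step5 \emph{The conditions of Lemma \ref{lem:red}.} We take $c_F=A_1(0)$ and $c_G=A_0(0)$.

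By \eqref{eq:moments}, \eqref{eq:average} and Hoeffding's inequality for the sums over $t$, we have $\int F\to1$ and $\psi_n^{-2}R_F(h^*u)\to A_1(u)$ in probability. The functions $\psi_n^{-2}R_F(h^*\cdot)$ and their derivatives have nonrandom bounds. So the convergence is locally uniform, and $(\star)$ applies. Since $\|F\|_\infty\le C\psi_n^2$ and $\|F\|_2\le C\psi_n$, condition (a) holds.

The quantity $\mathcal I_\alpha$ is multiplicative over the $N$ independent blocks. Apply Proposition \ref{pr:Cox} to each block, with $\mathcal G$ generated by $v$ and with the cells on which $x_J\in\ell i+[0,\ell)^J$ before rescaling. The field $\zeta$ is bounded by \eqref{eq:ratio}. We can take $\bar\nu=Cn/N\to0$ and $\nu=CnHV_*$, so that $N\bar\nu^2\nu=o(\ln n)$. By convexity,
\[
\Phi\big(\rho'+\pi(\rho-\rho'),\rho'\big)\le\pi\,\Phi(\rho,\rho').
\]
Using \eqref{eq:moments}, \eqref{eq:average} and \eqref{eq:hstar}, we obtain
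\begin{align*}
\ln\mathcal I_\alpha(\kappa nF,\kappa nG)&\le\frac N2(\kappa nHV_*)^2\cT\Big(\int W_{[d]}\Phi(\rho,\rho')+o(1)\Big)+o(\ln n)\\
&=\Big(\frac{\kappa^2}2\int W_{[d]}\Phi(\rho,\rho')+o(1)\Big)\ln n.
\end{align*}
By \eqref{eq:budget}, condition (c) holds.

By Hoeffding's inequality, $\int G$ and $\|G\|_2^2/\psi_n^2$ are within any fixed distance of $1$ and $A_0(0)$, except with probability at most $Ce^{-N/C}$. Put $h'_j=h_j^*T_j$ for $j\in J$ and $h'_j=h_j^*$ for $j\in S$. Then $h'_j\le1$. Since $\eta_v$ does not depend on $x_J$, for any integer $k'$ and any $0<\beta'<k'$ we have
\begin{equation}\label{eq:gsmooth}
\|\Delta^{k'}_{u,j}G\|_2\le C\psi_n\big(1\wedge|u|/h'_j\big)^{k'}\le C\psi_n\big(|u|/h'_j\big)^{\beta'}.
\end{equation}

In case (i) it follows that, for large $n$, $g=G/\!\int G$ lies in the Hilbertian class with smoothness $(\beta',\dots,\beta')$, radii $(h'_j)^{-\beta'}\ge1$ and bound $1$. For this class $\mathbf L=1/V_{h'}$, and $n^2V_{h'}=n^{2(z+a_J/q)+o(1)}$. Its exponent $z'$ tends to one as $\beta'\to\infty$. Since $z+a_J/q\le1/2$, uniform adaptivity with a large fixed $\beta'$ gives
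\[
\cR_n[\widetilde N,\{g\}]\le n^{o(1)}\big(n^{-z'(z+a_J/q)}\vee n^{-1/2}\big)\le\psi_nn^{-a'/q}.
\]

In case (ii) apply \eqref{eq:gsmooth} with $\beta'_j=\beta_j/(1-\tau)$ for $j\in J$ and $\beta'_j=\beta_j$ for $j\in S$. Then $(h'_j)^{\beta'_j}=\psi_n$ and $\sum_j(2\beta'_j)^{-1}=1$. So $g$ lies in a fixed Hilbertian class with exponent $1/2$, and its risk is at most $n^{-1/2+o(1)}\le\psi_nn^{-a'/q}$.

Thus (b) holds in both cases, and (i) and (ii) are proved.

\step6 \emph{Case (iii).} Now $J=[d]$, so $\eta_v$ and $\rho'=\bE\eta_v^2$ are constants. Reweight the law of $v$ by $\eta_v^2/\rho'$. The field $\sqrt{\rho'}\,\xi_v(\cdot+U)/\eta_v$ then has constant mean $\sqrt{\rho'}$ and second moment function $\rho$. By \eqref{eq:ratio} and the sentence following it, this field and its derivatives are bounded.

In step $4^0$, replace $\eta_v$ by $\sqrt{\rho'}$ and the fields $\xi_v(\cdot+U_i)$ by independent copies of the new field. Take $N=1$ and $T_j=D/h_j^*$, where $D^d=(m\psi_n)^{-2}$. Relations \eqref{eq:moments} and \eqref{eq:average} still hold.

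Condition (a) follows as before, with Chebyshev's inequality for the sum over the cells. For fixed $u$, each term of that sum depends on a bounded number of cells. As $G$ is now nonrandom, the cells themselves are independent blocks. Apply Proposition \ref{pr:Cox} to each of them with $\bar\nu=\nu=CnHV_*\to0$. The remainders add up to $O(\cT\nu^3)=o(\ln n)$ and the main term is unchanged, so (c) holds.

Finally, $G=D^{-d}g_0(\cdot/D)$ for a fixed smooth compactly supported density $g_0$, and $D\to\infty$. Hence $\|\Delta^{k'}_{u,j}G\|_{r'}\le C(|u|/D)^{\beta'}$ for all $r'\ge1$ and $\beta'<k'$, while $\|G\|_{r'}\to0$ for $r'>1$. So $G$ eventually belongs to any nonempty class $\bF_{\vartheta'}$. This gives (b). \qed

\subsection{Proof of Theorem \ref{th:one}}

Put $L_*=Q^{2-r}L^r/2$ and $a_*=q(1/2-z)$. For a given $y>0$, eliminating $b$ shows that the largest $c$ for which the inequalities
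\begin{equation}\label{eq:cb}
cy\le L_*b^\gamma,\qquad cb\,I(y)\le a_*
\end{equation}
have a solution $b>0$ is given by $\sqrt c=(a_*/I(y))^{z/2}(L_*/y)^{(1-z)/2}$. The constant in the theorem is therefore the supremum of $\sqrt c\,(\sqrt{1+y}-1)$ under \eqref{eq:cb}.

\step1 \emph{Upper bound.} By \eqref{eq:embed}, $\|\Delta_{u,1}f\|_2^2\le2L_*|u|^\gamma$ on $\bF_\vartheta$. Section \ref{sec:upper} thus bounds the upper limit by \eqref{eq:C}, with the constraint $R(0)-R(u)\le L_*|u|^\gamma$.

Take a feasible $R$ with positive objective. Its mean $R_J$ is a constant $c$, which is positive because $\cD_J(R)<\infty$. Write $R(0)=c(1+y)$ and define $b$ by $cy=L_*b^\gamma$. Then $R(u)\ge c\big(1+y(1-|u/b|^\gamma)\big)$ for $|u|\le b$. Since $\kl(\cdot,c)$ increases on $[c,\infty)$, we get $a_*\ge\cD_J(R)\ge cb\,I(y)$. So \eqref{eq:cb} holds.

\step2 \emph{Lower bound.} Fix $y,c,b$ satisfying \eqref{eq:cb} with strict inequalities. The function $(1-|u/b|^\gamma)_+$ is convex on $[0,\infty)$. Hence it equals $\bE(1-|u|/\Lambda)_+$ for some random length $\Lambda\in(0,b]$. Put $\rho(u)=\bE(1-|u|/(\Lambda\vee\e))_+$. For small $\e$, we can choose $\alpha,\kappa>1$ and $a,a'$ such that
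\[
\frac{\kappa^2c}{2(\alpha-1)}\int\phi\big(1+y\rho(u)\big)\rd u<a<a'<a_*.
\]
Fix also $\ell>b$ with $(1+b/\ell)cy<L_*b^\gamma$.

Cut the line into intervals of the common length $\Lambda\vee\e$, with a uniformly distributed phase. Give the intervals independent Bernoulli values with mean $p=1/(1+y)$. The resulting stationary field $\xi$ satisfies $\bE\xi(0)\xi(u)=p^2(1+y\rho(u))$.

Let $h^*=\psi_n^{2/\gamma}$, so that $n^2\psi_n^2h^*=\ln n$. Take $N$ adjacent cells of length $\ell h^*$, where $(Qp)^2N\ell h^*\sim c\psi_n^2$; note that $N\to\infty$. On the $i$-th cell put $F^0(x)=Q\xi_i(x/h^*)$ and $G^0(x)=Qp$, with independent copies $\xi_i$ of $\xi$. Elsewhere put $F^0=G^0=0$. Define $F=F^0+f_0$ and $G=G^0+f_0$. Here $f_0$ is a smooth density supported away from the cells, dilated so much that $\|f_0\|_2=o(\psi_n)$.

By Chebyshev's inequality, in probability, $\|F\|_2^2/\psi_n^2\to c(1+y)$ and
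\[
\psi_n^{-2}\|\Delta_{h^*u,1}F^0\|_2^2\to2cy\big[1-\rho(u)(1-|u|/\ell)_+\big]\le2cy(1+b/\ell)|u/b|^\gamma.
\]
Since $F^0$ has $O(N)$ jumps, the left side is bounded and Lipschitz in $u$, with nonrandom constants. As $\gamma<1$, the argument for $(\star)$ shows that with probability tending to one it is at most $2\theta L_*|u|^\gamma$ for all $u$, with a fixed $\theta<1$. Because $F^0$ takes only the values $0$ and $Q$,
\[
\|\Delta_{u,1}F^0\|_r^r=Q^{r-2}\|\Delta_{u,1}F^0\|_2^2\le\theta L^r|u|^{\beta r}.
\]
The differences of $f_0$ have $\bL_r$-norm $o(1)|u|^\beta$, uniformly in $u$. Also $F\le Q$, $1\le\int F\to1$, and $\|F\|_r\to0$ if $r>1$. Hence condition (a) of Lemma \ref{lem:red} holds with $c_F=c(1+y)$.

We have $\|G\|_2^2/\psi_n^2\to c$ and $\|\Delta_{u,1}G^0\|_2^2\le2Q^2|u|$. So $G/\!\int G$ eventually lies in the class named in the theorem, and (b) holds with $c_G=c$.

Finally, apply Proposition \ref{pr:Cox} to each cell, with $\bar\nu=\nu=Cnh^*\to0$. Since $N\nu^2=O(\ln n)$,
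\[
\ln\mathcal I_\alpha(\kappa nF,\kappa nG)\le\Big(\frac{\kappa^2c}2\int\phi(1+y\rho)+o(1)\Big)\ln n.
\]
This gives (c). The lemma yields the lower bound $\sqrt c\,(\sqrt{1+y}-1)$, and we take the supremum over $y,c,b$. By Theorem \ref{th:upper} this bound applies to $\widehat N$, so the limit exists. \qed

\section{Proofs of the results of Section \ref{sec:prob}}\label{sec:proofs}

We use Freedman's inequality \cite{Fr} in the following form. If $\mathcal M$ is a sum of martingale differences bounded by $B$ in absolute value, and $\langle\mathcal M\rangle$ is the sum of their conditional variances, then
\begin{equation}\label{eq:Fr}
\bP\big\{|\mathcal M|\ge\sqrt{2vt}+2Bt,\ \langle\mathcal M\rangle\le v\big\}\le2e^{-t},\qquad v,t>0.
\end{equation}

\begin{lemma}\label{lem:box}
Let $\Pi_0=h[-\frac12,\frac12)^d$. For every bounded density $f$ and every $v\in\bR^d$,
\[
\int_{v+\Pi_0}R_f\le6^d\int_{\Pi_0}R_f,\qquad\int|K(u/h)|R_f(u)\rd u\le C\int K(u/h)R_f(u)\rd u,
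\]
where $C$ depends only on $K$.
\end{lemma}

\begin{proof}
Let $P_i$ be the probabilities of the cells of a grid with sides $h$. If $X_1-X_2\in v+\Pi_0$, the cell of $X_1$ is obtained from that of $X_2$ by one of at most $3^d$ fixed shifts. By the Cauchy--Schwarz inequality, this event has probability at most $3^d\sum_iP_i^2$. Halving all sides reduces the sum of squares by a factor of at most $2^d$. Two points of the same halved cell have their difference in $\Pi_0$. This proves the first bound.

Since $K$ decays rapidly, it follows that $\int|K(u/h)|R_f\le C\int_{\Pi_0}R_f$. Let $K_0\ge0$ be the Fej\'er kernel, with $\mathcal FK_0=\prod_j(1-|y_j|)_+\le\mathcal FK$. It is bounded away from zero on $[-\frac12,\frac12]^d$. Hence $\int_{\Pi_0}R_f\le C\int K_0(u/h)R_f\le C\int K(u/h)R_f$, the last step because $\mu_f\ge0$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:U}}

In this proof the constants do not depend on $Q$.

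\step1 Let $m=\lceil A(\Upsilon_h+QnV_h)\rceil$ with $A\ge e^2$, and note that $\Upsilon_h\ge1$. The probability that some cell of the grid with sides $h$ contains more than $m$ observations is at most
\[
\sum_i\frac{(nP_i)^{m+1}}{(m+1)!}\le n\Big(\frac{eQnV_h}m\Big)^m.
\]
If $nV_h\ln n>1$, this is at most $ne^{-m}\le n^{1-A}$. Otherwise $QnV_h\le(nV_h)^{1/2}$ once $\ln n\ge Q^2$, and the bound is at most $n(nV_h)^{m/2}\le n^{1-A/2}$. Take $A=8q+2$. When no cell contains more than $m$ observations,
\[
\sup_x\sum\nolimits_j|K((x-X_j)/h)|\le B:=Cm.
\]
We take $C$ large enough that also $B\ge nQV_h\|K\|_1$.

\step2 Write $\Sigma=\binom n2V_hU_h=\sum_i\sum_{j<i}K((X_i-X_j)/h)$. In the natural filtration, the compensator of the sum over $i$ is
\[
T=\sum_j(n-j)\int K((x-X_j)/h)f(x)\,\rd x.
\]
Define $T^*$ in the same way with $|K|$ in place of $K$. Both are sums of independent terms bounded by $B$. Moreover $\bE T=\bE\Sigma$, and $\bE T^*\le C\,\bE\Sigma$ by Lemma \ref{lem:box}. The variances of $T$ and $T^*$ are at most $B\,\bE T^*$.

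Stop the martingale $\Sigma-T$ as soon as some cell contains more than $m$ observations. Its increments are then bounded by $2B$, and their conditional variances add up to at most $BT^*$. Apply \eqref{eq:Fr} with $t=4q\ln n$ to $T^*$, to $T$ and to the stopped martingale. With probability at least $1-7n^{-4q}$,
\[
|\Sigma-\bE\Sigma|\le C\big(\sqrt{B\ln n\;\bE\Sigma}+B\ln n\big).
\]
This implies $|\sqrt{\Sigma_+}-\sqrt{\bE\Sigma}|\le C\sqrt{B\ln n}$. It remains to divide by $(\binom n2V_h)^{1/2}$. \qed

\subsection{Proof of Proposition \ref{pr:Z}}\

\step1 Let $\Lambda_l$ be the sum over $i$ of the conditional probabilities, given $X_1,\dots,X_{i-1}$, that the index $i$ records a difference in $\Pi_l$. Each index records at most one difference. So successive conditioning gives, for any nonrandom $\theta_l$,
\begin{equation}\label{eq:super}
\bE_f\exp\Big\{\sum\nolimits_l\big[\theta_lZ_l-(e^{\theta_l}-1)\Lambda_l\big]\Big\}\le1.
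\end{equation}
With $O_j=\bigcup_{j'<j}(X_{j'}+\Pi)$ we have
\[
\Lambda_l=\sum_jY_{jl},\qquad Y_{jl}=(n-j)\int_{(X_j+\Pi_l)\setminus O_j}f.
\]
Put $\e=nQ|\Pi|$, which is at most $(\ln n)^{-19}$ for large $n$. Then $0\le Y_{jl}\le\e$. Let $T=n\sum_j\int_{X_j+\Pi}f$. Removing $O_j$ lowers the conditional mean of $Y_{jl}$ by at most $nQV_h\int_{O_j}f\le\e T/n$. Hence
\[
\lambda_l-\e T\le\sum_j\bE_f[Y_{jl}\mid X_1,\dots,X_{j-1}]\le\lambda_l.
\]
The conditional variances of the $Y_{jl}$ add up to at most $\e\lambda_l$. The variable $T$ is a sum of independent terms in $[0,\e]$, with mean at most $4\lambda$. By \eqref{eq:Fr} with $t=\ln^2n$, the event
\[
\Omega=\Big\{\max_l|\Lambda_l-\lambda_l|\le(1+\lambda)(\ln n)^{-8}\Big\}
\]
has probability at least $1-e^{-\frac12\ln^2n}$ for large $n$.

\step2 If $\lambda>4\ln^2n$, then $\sum_l\Lambda_l\ge0.9\lambda$ on $\Omega$. Taking all $\theta_l=-1$ in \eqref{eq:super} gives $\bP_f(\cS\cap\Omega)\le e^{-\ln^2n}$. This proves (i).

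For (ii), fix nonnegative integers $m_l$ with sum at most $\ln^2n$, and take $\theta_l=\ln\frac{m_l+1}{\lambda'_l+1}$. Then
\[
\theta_lm_l-(e^{\theta_l}-1)\lambda'_l=\kl(m_l+1,\lambda'_l+1)+(e^{\theta_l}-1-\theta_l)\ge\kl(m_l+1,\lambda'_l+1).
\]
On $\Omega$ we have $|e^{\theta_l}-1|\,|\Lambda_l-\lambda'_l|\le2$. By \eqref{eq:super},
\[
\bP_f\big(\Omega\cap\{Z_l=m_l\text{ for all }l\}\big)\le\exp\Big\{2(2M+1)^d-\sum\nolimits_l\kl(m_l+1,\lambda'_l+1)\Big\}.
\]
There are at most $(1+\ln^2n)^{(2M+1)^d}$ arrays $(m_l)$. Summing over those for which the last sum is at least $t$, and adding $\bP_f(\Omega^c)$, proves (ii). \qed

\subsection{Proof of Proposition \ref{pr:Cox}}\

\step1 The densities of the configurations with $m$ points are
\[
p^G_m=\bE\Big[e^{-\int G}\prod_{i\le m}G(x_i)\Big],\qquad p_m^F=\bE\Big[e^{-\int G}\prod_{i\le m}G(x_i)\;\varkappa_m\Big],
\]
where $\varkappa_m=\bE\big[e^{-\int G\zeta}\prod_{i\le m}(1+\zeta(x_i))\mid\mathcal G\big]$. We have
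\[
\mathcal I_\alpha(F,G)=1+\sum_{m\ge0}\frac1{m!}\int\Phi(p_m^F,p_m^G).
\]
The expectation $\varkappa_m$ factorizes over the cells. A cell with $G$-mass $\nu'$ that contains no $x_i$ contributes a factor between $1$ and $e^{C\nu'^2}$, because $\zeta$ is centred. In any other cell the exponential is $e^{O(\nu)}$. Therefore
\[
\varkappa_m=\varkappa_m^0e^{O(m\nu+\bar\nu\nu)},\qquad\varkappa_m^0=\bE\Big[\prod_{i\le m}(1+\zeta(x_i))\,\Big|\,\mathcal G\Big]\le(1+B)^m.
\]
Moreover $\varkappa^0_m=1$ when the points lie in different cells.

\step2 For $t\ge0$ we have $0\le\phi(t)\le(t-1)^2$ and $|\phi'(t)|\le2|t-1|$. By Jensen's inequality, $\Phi(p_m^F,p_m^G)\le\bE\big[\prod_iG(x_i)(\varkappa_m-1)^2\big]$. The term $m=0$ is thus $O(\bar\nu^2\nu^2)$. For $m\ge1$, configurations in distinct cells contribute at most $C^m\nu^2\bar\nu^m$ to the integral. The other configurations require $m\ge2$ and contribute at most $C^m\bar\nu^{m-1}\nu$. Since $\nu\le\bar\nu\le1$, the terms with $m\ne2$ add up to $O(\bar\nu^2\nu)$.

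\step3 For $m=2$ put $u=\bE F(x)F(x')$ and $v=\bE G(x)G(x')$. Let $s$ be the indicator that $x$ and $x'$ share a cell. Then $|\varkappa_2^0-1|\le Cs$, so $|u-v|\le Csv$, and
\[
e^{-\bar\nu}v\le p_2^G\le v,\qquad p_2^F-p_2^G=u-v+O(\bar\nu s+\nu)v.
\]
Where $v>0$, this gives $p_2^F/p_2^G=u/v+O(\bar\nu s+\nu)$. By the bound on $\phi'$,
\[
\Phi(p_2^F,p_2^G)\le\Phi(u,v)+Cv(s+\nu)(\bar\nu s+\nu).
\]
Since $\iint vs\le\bar\nu\nu$ and $\iint v\le\bar\nu^2$, the last term integrates to $O(\bar\nu^2\nu)$. \qed

\end{document}
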